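# Finite-width exponents of gradient descent in deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide network trained in the maximal update parametrization converges to a deterministic limit. For smooth activations, the error at width $n$ after any fixed number of steps is essentially $n^{-1/2}$. We show that this law does not extend to ReLU, and we find the rate that replaces it. If the limit puts no mass on the kink, then outputs and feature kernels after $t$ steps converge at rate $n^{-2^{-t}}$ up to logarithms, at every depth. The exponent is optimal for every $t$. A network with two hidden layers, small input weights and three training points attains it, and differs from its limit by a constant within $\log_2\log n$ steps. We also prove that the rate $n^{-1/2}$ holds for non-degenerate initializations and generic inputs.

## 1 Introduction

Much of the theory of feature learning in deep networks is formulated at infinite width. In the maximal update parametrization (μP), a network trained for a fixed number of steps converges to a deterministic system as its width $n$ grows [1]. The same system arises from dynamical mean-field theory [2]. This limit underlies the transfer of hyperparameters from small models to large ones [3], so it matters how quickly it is approached.

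For smooth activations the answer is known. Yang and Littwin [4] proved that the error is at most $n^{-1/2}$ up to subpolynomial factors, with no non-degeneracy condition. Expansions around the mean-field solution predict fluctuations of the same order [5]. However, the theorem needs the derivative of the activation to be pseudo-Lipschitz, which excludes ReLU.

Does the $n^{-1/2}$ law hold for deep ReLU networks, and if not, what is the correct rate? We settle this question for any fixed number of steps. Our **main contributions** are:

**C1** We prove that after $t\ge1$ steps, outputs and feature kernels are within $n^{-2^{-t}}$ of their limits, up to logarithms. Depth, data and learning rates are arbitrary. The only assumption on the limit is that no preactivation has an atom at zero.

**C2** We show that this exponent is optimal, so the worst-case rates after one, two and three steps are $n^{-1/2}$, $n^{-1/4}$ and $n^{-1/8}$. The lower bound is uniform in $t$ and persists until the error is a constant. Following the limit for $T$ steps can therefore require width larger than $\exp(2^T)$.

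**C3** We prove that ReLU networks do converge at rate $n^{-1/2}$, up to logarithms, when the first layer has a non-degenerate initialization, the inputs are generic, and the limit residuals do not all vanish at any step. In this case the absence of atoms is proved rather than assumed.

**Relation to previous work –** Besides [4], convergence rates are known for deep linear networks [6] and for first-order iterations with Lipschitz nonlinearities [7]. Tensor programs can accommodate discontinuous nonlinearities under hypotheses such as rank stability [8], but these results give no rate. For ReLU in μP, Bergna et al. [9] show, under an additional assumption, that smoothing the activation leaves outputs and kernels asymptotically unchanged over a fixed number of steps. We know of no published rate for trained deep ReLU networks in this limit, and of no example slower than $n^{-1/2}$.

Our upper bounds use Gaussian conditioning [10], [11], [8], and the proof of C3 follows the pattern of finite-sample analyses of message passing [12]. The roughness of ReLU gradients is well known [13]. Counting sign changes and controlling them through sparse submatrices is a technique of [14]. Empirical sensitivity of training to small perturbations is reported in [15], [16].

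## 2 Setting

For $u,v\in\mathbb R^n$ we write $\langle u,v\rangle=u^\top v/n$ and $\|v\|^2=\langle v,v\rangle$, and $uv$ is the entrywise product. The activation is $\sigma(z)=\max(z,0)$. We call $\sigma'(z)=\mathbf 1\{z>0\}$ the *gate*. We write $X\prec Y$ if, for some constant $C$, we have $|X|\le Y\log^Cn$ with probability tending to one.

Fix a finite set $\mathcal X\subset\mathbb R^d$ of nonzero training and test inputs. A constant input coordinate provides first-layer biases. The network has $L\ge2$ hidden layers of width $n$:
$$z^1(x)=Ux,\qquad z^l(x)=W^lh^{l-1}(x),\qquad h^l(x)=\sigma(z^l(x)),\qquad f(x)=\langle a,h^L(x)\rangle .$$
Its feature kernels are $\Phi^l(x,x')=\langle h^l(x),h^l(x')\rangle$.

**Initialization –** The matrices $W_0^l$ have i.i.d. $\mathcal N(0,1/n)$ entries, and $a_0$ has i.i.d. Gaussian entries. We take $U_0=\bar U+n^{-1/2}U'$, where $\bar U$ and $U'$ have i.i.d. Gaussian rows. All these objects are independent. The means and covariances of $a_0,\bar U,U'$ are fixed and may be degenerate. The term $U'$ allows input weights to start at the scale $n^{-1/2}$, as in Glorot initialization [17].

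**Gradient descent –** The backward pass is $p^L=a$, $\delta^l=\sigma'(z^l)p^l$, $p^{l-1}=(W^l)^\top\delta^l$. The μP updates are
$$U_{t+1}=U_t+\sum_x\chi_t(x)\,\delta^1_t(x)x^\top,\qquad W^l_{t+1}=W^l_t+\frac1n\sum_x\chi_t(x)\,\delta_t^l(x)h_t^{l-1}(x)^\top,$$
$$a_{t+1}=a_t+\sum_x\chi_t(x)\,h^L_t(x).$$
Here $\chi_t(x)$ is a locally Lipschitz function of $f_t(x)$, which may depend on $t$ and $x$. For the square loss with learning rate $\eta$, it equals $\eta(y_x-f_t(x))$ on the current batch and $0$ elsewhere.

Unrolling the updates, with sums over $s<t$ and $x'\in\mathcal X$, gives
$$\begin{aligned}
z^1_t(x)&=U_0x+\textstyle\sum\chi_s(x')\,(x^\top x')\,\delta^1_s(x'),\\
z^l_t(x)&=W_0^lh^{l-1}_t(x)+\textstyle\sum\chi_s(x')\,\langle h^{l-1}_s(x'),h^{l-1}_t(x)\rangle\,\delta^l_s(x'),\\
a_t&=a_0+\textstyle\sum\chi_s(x')\,h^L_s(x'),\\
p^{l-1}_t(x)&=(W_0^l)^\top\delta^l_t(x)+\textstyle\sum\chi_s(x')\,\langle\delta^l_s(x'),\delta^l_t(x)\rangle\,h^{l-1}_s(x').
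\end{aligned}\tag{1}$$

**Infinite-width limit –** Give each layer its own independent standard Gaussians. In (1), drop $U'$, replace each vector $v$ by a random variable $V$, and replace $\langle v,v'\rangle$ by $\mathbb E[VV']$.

Products with $W=W_0^l$ are defined in the order in which they occur. Split $V=V_\parallel+V_\perp$ in $L^2$, where $V_\parallel$ is the projection on the span of the variables already multiplied by $W$. Let $(S_k)$ be an orthonormal basis for the span of those already multiplied by $W^\top$. Then
$$W[V]=W[V_\parallel]+\sum_kS_k\,\mathbb E\big[V_\perp\,W^\top[S_k]\big]+(\mathbb EV_\perp^2)^{1/2}\,G,\tag{2}$$
where $G$ is a new Gaussian of layer $l$ and $W[V_\parallel]$ is defined by linearity. The rule for $W^\top$ is symmetric.

This is the limit of [1], written without derivatives of the nonlinearities [8]. We denote its scalars by $\bar f_t,\bar\Phi^l_t,\bar\chi_t$, and set
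$$\mathrm{Err}_t=\max_x|f_t(x)-\bar f_t(x)|+\max_{l,x,x'}|\Phi^l_t(x,x')-\bar\Phi^l_t(x,x')|.$$

## 3 Main results

Suppose two preactivation vectors differ by about $r$ in each coordinate. Their gates then differ on a fraction of order $r$ of the neurons, so the backward vectors differ by $\sqrt r$ in norm. Multiplication by $W^\top$ spreads this sparse difference over the whole layer below. One step can thus turn $r$ into $\sqrt r$. Our first result shows that nothing worse happens, whatever the depth.

**Theorem 3.1 (General rate).** *Fix $t\ge1$, and assume that $\mathbb P(Z^l_s(x)=0)=0$ for all $s\le t$, $l\le L$ and $x\in\mathcal X$. Then*
$$\mathrm{Err}_t\prec n^{-2^{-t}}.$$

The assumption says that the limit never evaluates a gate at the kink. The proof, in Appendix A, needs two ingredients beyond Gaussian conditioning. First, an error of norm $r$ could a priori flip a fraction $r^{2/3}$ of the gates [14], which would give an exponent of order $3^{-t}$. We use piecewise linearity to show that errors are delocalized, so that only a fraction $r$ flips. Second, a duality argument shows that scalar errors are of order $r^2$ rather than $r$.

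**Anomalous regime –** Take $L=2$ and the three inputs $(x,1)$ with $x\in\{-1,0,1\}$, so that $z^1(x)=xw+b$. Let $w_0=\varepsilon g$ with $g\sim\mathcal N(0,I_n)$. We consider two initializations of the other vectors:

- **(G)** $a_0$ and $b_0$ have i.i.d. $\mathcal N(0,1)$ entries, and $\kappa=0$;
- **(O)** $a_0=b_0=(1,\dots,1)$, and $\kappa=(2\pi)^{-1/2}$.

The labels are $y_{\pm1}=\kappa+1$ and $y_0=\kappa-2$. All layers are trained by full-batch gradient descent on the square loss, with constant learning rate $\eta$.

**Theorem 3.2 (Matching lower bound).** *For every $\eta>0$ there are $c,\rho_*>0$ with the following property. Let $\varepsilon=\varepsilon_n\in[n^{-1/2},\rho_*]$ and $\rho_t=\varepsilon^{2^{-t}}$. With probability tending to one, simultaneously for all $t\ge1$ such that $\rho_t\le\rho_*$:*

1. *under (G) or (O), $\;c\rho_t\le\|h^L_t(1)-h^L_t(-1)\|\le\rho_t\log^4(1/\rho_t)$;*
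2. *under (O), $\;f_t(1)+f_t(-1)-2f_t(0)\ge c\rho_t^2$.*

The proof is in Appendix B.

For $\varepsilon=n^{-1/2}$ the example belongs to the setting of Section 2. In its limit, the three inputs have the same features and the same output $\kappa$. The residuals $(1,-2,1)$ are orthogonal to $1$ and to $x$, so all updates cancel and the limit never moves. Its preactivations have no atom at zero.

The limit outputs and kernels therefore do not depend on the input, and Theorem 3.2 gives
$$\max_{x,x'}|\Phi^L_t-\bar\Phi^L_t|\ge\frac{c^2}{4}\,n^{-2^{-t}},\qquad\text{and under (O)}\qquad\max_x|f_t-\bar f_t|\ge\frac c4\,n^{-2^{-t}}.\tag{3}$$
Hence the exponent in Theorem 3.1 is optimal for every $t$, for kernels and for outputs.

**Regular regime –** The example relies on a degenerate limit, in which distinct inputs share a representation. A non-degenerate first layer prevents this.

**Theorem 3.3 (Non-degenerate initialization).** *Fix $t$ and assume that:*

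1. *the rows of $\bar U$ have an invertible covariance, and $a_0$ is not identically zero;*
2. *no two distinct inputs of $\mathcal X$ are parallel or orthogonal;*
3. *for each $s<t$, $\bar\chi_s(x)\ne0$ for some $x$.*

*Then no limit preactivation up to time $t$ has an atom at zero, and $\mathrm{Err}_t\prec n^{-1/2}$.*

The proof is in Appendix C.

## 4 Discussion and special cases

### 4.1 Smooth activations

Suppose that $\sigma'$ is bounded and Lipschitz. The coupling of Lemma A.2 is unchanged, and
$$\|\sigma'(z)p-\sigma'(\bar z)\bar p\|\le C\|p-\bar p\|+C\max_i|\bar p_i|\,\|z-\bar z\|.$$
Each operation then loses at most a logarithm. So $\mathrm{Err}_t\prec n^{-1/2}$ for every initialization of Section 2, in agreement with [4]. Small input weights alone do not produce (3).

### 4.2 Width needed for $T$ steps

Take $\varepsilon=n^{-1/2}$ and $\rho_*\le1/e$, and let $t_*$ be the last step with $\rho_t\le\rho_*$. Then $t_*\le\log_2\log n$ and $\rho_{t_*}>\rho_*^2$. Under (O), the output error at step $t_*$ is at least $c\rho_*^4/4$, which does not depend on $n$. Staying below this error for $T$ steps requires $n>\exp(2^T)$.

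For a small $\varepsilon$ independent of $n$, the same argument shows that the features separate to a constant distance in $\log_2\log(1/\varepsilon)+O(1)$ steps.

### 4.3 Centered readout

Under (G) our lower bound concerns the kernel, and one step of linear probing transfers it to predictions. After step $t$, update only the readout, with unit learning rate, on the inputs $\pm1$ with labels $\pm1$. The new predictor $f'$ satisfies
$$f'(1)-f'(-1)=\|h^L_t(1)-h^L_t(-1)\|^2+O(\max_x|f_t(x)|).$$
Both $f_t$ and $f'$ vanish in the limit. At least one of them therefore has an error of order $n^{-2^{-t}}$ or more.

## 5 Conclusion

After $t$ steps, the optimal general rate of convergence of deep ReLU networks to their μP limit is $n^{-2^{-t}}$, up to logarithms. It improves to $n^{-1/2}$ for non-degenerate initializations and generic inputs. Our upper bounds hold for fixed $t$, and we do not track how their constants depend on $t$. Gradient flow and limits with an atom at the kink are not covered.

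# Appendix

## A Proof of the general rate

### A.1 Preliminaries: Gaussian conditioning

A *query* is a product $W_0^lv$ or $(W_0^l)^\top v$, where $v$ is a function of the history. The history consists of the initial vectors, the earlier answers, and the Gaussian vectors introduced below.

Fix $W=W_0^l$. Let $\Pi_R$ and $\Pi_S$ project on the spans of the vectors already multiplied by $W$ and by $W^\top$, respectively. We use the following standard fact [10], [11], [8]: given the history, $(I-\Pi_S)W(I-\Pi_R)$ has the law of $(I-\Pi_S)\tilde W(I-\Pi_R)$, where $\tilde W$ is an independent copy of $W$.

Thus, with $v_\perp=(I-\Pi_R)v$,
$$Wv=W\Pi_Rv+\Pi_SWv_\perp+\|v_\perp\|(I-\Pi_S)g,\tag{A.1}$$
where $g\sim\mathcal N(0,I_n)$ is independent of the history. The component $\Pi_Sg$ is drawn independently, as is all of $g$ when $v_\perp=0$. The same holds for $W^\top$. The vectors $g$ of successive queries are i.i.d.

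In each layer, a *cell* is an event of positive probability obtained by fixing the values of all limit gates up to time $t$. A vector of $n$ i.i.d. copies of a limit variable $V$ is denoted by $\bar v$.

**Lemma A.1.** *On each cell, every limit variable is an affine function of the Gaussians of its layer. In particular $\max_i|\bar v_i|\prec1$. If $\mathbb P(Z=0)=0$, then $\#\{i:|\bar z_i|\le r\}\prec rn$ for any deterministic $r=r_n>0$.*

*Proof.* Since $\sigma(z)=\sigma'(z)z$, the limit variables are built from Gaussians by linear combinations and multiplication by gates. This gives the first two claims. If $Z$ has no atom at zero, then on each of the finitely many cells it equals a nonzero affine function. Hence $\mathbb P(|Z|\le r)\le Cr$, and Markov's inequality concludes. ∎

### A.2 Coupling with the limit

**Lemma A.2.** *One can construct $n$ i.i.d. copies of the Gaussians of each layer, jointly with the initialization, such that every product in the limit system satisfies*
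$$\|W\bar v-\overline{W[V]}\|\prec n^{-1/2},$$
*and likewise for $W^\top$.*

*Proof.* We follow the order of the limit system, and use $\|W\|_{\rm op}\le3$, which holds with probability tending to one. By linearity and induction, the claim holds for $V_\parallel$. It remains to treat $V=V_\perp\ne0$.

Query $v=\bar v$, and take the vector $g$ of (A.1) as the sample of $G$ in (2). Empirical inner products of i.i.d. samples are within $\prec n^{-1/2}$ of their expectations. Applying this to orthonormal bases of the two spans, we find, up to errors $\prec n^{-1/2}$,
$$\Pi_Rv\approx0,\qquad\|v_\perp\|\approx(\mathbb EV^2)^{1/2},\qquad\Pi_Sg\approx0,$$
$$\Pi_SWv_\perp\approx\sum_k\bar s_k\langle W^\top\bar s_k,v\rangle\approx\sum_k\bar s_k\,\mathbb E\big[V\,W^\top[S_k]\big].$$
The last step uses the induction hypothesis for $W^\top\bar s_k$. Substituting in (A.1) gives (2). ∎

### A.3 Delocalization

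Start from the vectors of Lemma A.2 and the columns of $U'$. Perform a fixed finite sequence of linear combinations, queries, and multiplications by $0/1$ masks. Coefficients and masks may depend on the history.

**Lemma A.3.** *Let $B$ be a set of neurons of one layer with $|B|\prec n^{1-c}$ for some $c>0$. Suppose that outside $B$, every mask used so far in this layer agrees with one of the masks $\sigma'(\bar z)$. Then every vector $v$ computed in this layer satisfies $\max_{i\notin B}|v_i|\prec\|v\|$.*

*Proof.* Let $\gamma_i$ collect the $i$-th coordinates of all standard Gaussian vectors of the layer, including those produced by the new queries. The $\gamma_i$ are i.i.d. and of fixed dimension. Let $\Gamma_i$ list the vectors $\mathbf 1\{\gamma_i\in\mathcal C\}(1,\gamma_i)$ over all cells $\mathcal C$.

By induction on the operations, there is a random $\theta$ such that $v_i=\theta^\top\Gamma_i$ for all $i\notin B$. This is clear for linear combinations and masks. For a query, (A.1) places the answer in the span of $g$ and of earlier vectors of the layer.

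A Gaussian vector gives zero mass to hyperplanes, so $\mathbb E\Gamma\Gamma^\top$ is invertible. Since $\max_i|\Gamma_i|\prec1$ and $|B|\prec n^{1-c}$, the matrix $\frac1n\sum_{i\notin B}\Gamma_i\Gamma_i^\top$ converges to it in probability. Hence $|\theta|\le C\|v\|$, and the claim follows. ∎

### A.4 Propagation of errors

A *test vector* is obtained from some $\bar v$ by a fixed finite sequence of queries and multiplications by masks $\sigma'(\bar z)$. By Lemma A.3 with $B=\emptyset$, every test vector $u$ satisfies $\max_i|u_i|\prec1$.

Let $n^{-1/2}\le r\le n^{-c}$. We call a vector $v$ of the network *$r$-accurate* if
$$\|v-\bar v\|\prec r\qquad\text{and}\qquad\langle u,v-\bar v\rangle\prec r^2+n^{-1/2}\quad\text{for each test vector }u.$$
We call a scalar $r$-accurate if its error is $\prec r^2+n^{-1/2}$. The following rules hold.

**(a) Inner products** of $r$-accurate vectors are $r$-accurate. To see this, expand around $\bar v$ and $\bar v'$, which are test vectors.

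**(b) Linear combinations** of $r$-accurate vectors with $r$-accurate coefficients are $r$-accurate. So are products and locally Lipschitz functions of $r$-accurate scalars.

**(c) Queries** preserve $r$-accuracy. By Lemma A.2, the new error is $W(v-\bar v)$ up to $\prec n^{-1/2}$. Moreover, $W^\top u$ is a test vector whenever $u$ is.

**(d) Activations.** Let $z$ be an $r$-accurate preactivation to which Lemma A.3 applies with $|B|\prec r^2n$. Let $F=\{i:\sigma'(z_i)\ne\sigma'(\bar z_i)\}$. Outside $B$ we have $|z_i-\bar z_i|\prec r$ uniformly, so Lemma A.1 gives $|F|\prec rn$. Now
$$\sigma(z)-\sigma(\bar z)=\sigma'(\bar z)(z-\bar z)+e,\qquad|e_i|\le|z_i-\bar z_i|\,\mathbf 1_F(i).$$
The set $F\setminus B$ contributes $\prec r\cdot r$ to $\frac1n\sum_i|e_i|$. By Cauchy–Schwarz, $B$ contributes at most $\|z-\bar z\|\sqrt{|B|/n}\prec r^2$. Since $\sigma'(\bar z)u$ is a test vector whenever $u$ is, $\sigma(z)$ is $r$-accurate.

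**(e) Gates.** Suppose that $|F|\prec rn$ and that $p$ is $\sqrt r$-accurate. Write
$$\sigma'(z)p-\sigma'(\bar z)\bar p=\sigma'(\bar z)(p-\bar p)+e,\qquad|e_i|=|p_i|\,\mathbf 1_F(i).$$
Then $\|e\|\le\|\mathbf 1_F\bar p\|+\|p-\bar p\|\prec\sqrt r$, and $\frac1n\sum_i|e_i|\le\|e\|\sqrt{|F|/n}\prec r$. So $\sigma'(z)p$ is $\sqrt r$-accurate.

*Proof of Theorem 3.1.* Put $r_s=n^{-2^{-s-1}}$, so that $r_{s+1}=\sqrt{r_s}$. We show by induction on $s$ that:

- the vectors $z^l_s,h^l_s,a_s$ and the scalars $f_s,\chi_s$ are $r_s$-accurate;
- the gates at time $s$ differ from the sampled limit gates on $\prec r_sn$ neurons;
- the vectors $p^l_s,\delta^l_s$ are $r_{s+1}$-accurate.

The initial vectors are $r_0$-accurate. At time $s$, all quantities from earlier times are $r_s$-accurate. In each layer, let $B$ be the set of neurons at which some earlier gate differed. It is empty for $s=0$, and otherwise $|B|\prec r_{s-1}n=r_s^2n$.

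Go up through the layers, computing $z^l_s(x)$ for all $x$ before applying $\sigma$. Equation (1) and rules (a)–(d) give the first two claims. Then go down through the layers. Equation (1) and rules (a)–(c) and (e) give the third.

By (a), $\mathrm{Err}_t\prec r_t^2+n^{-1/2}\le2n^{-2^{-t}}$. ∎

## B Proof of the lower bound

Write $a,b,W$ for the initial values, and set
$$h=\sigma(b),\qquad M=\operatorname{diag}\sigma'(b),\qquad\xi=Wh,\qquad p=W^\top(a\sigma'(\xi)).$$
Let $h_t(x)=\sigma(b_t+xw_t)$ and $z_t(x)=W_th_t(x)$. A vector is *$\alpha$-sparse* if it has at most $\alpha n$ nonzero entries.

Constants $C$ depend only on $\eta$. We take $\rho_*$ small. In this appendix, $o(1)$ denotes a quantity that can be made arbitrarily small by decreasing $\rho_*$ and increasing $n$.

### B.1 Preliminaries: the initialization

The following properties hold with probability tending to one.

- **(P1)** We have $\|W\|_{\rm op}\le3$, $0.6\le\|h\|\le1$ and $\|Mg\|\ge1/2$. At least $0.6n$ indices have $|a_i|\ge1/2$. Both $|\langle a,\sigma(\xi)\rangle-\kappa|$ and $|\langle h,g\rangle|$ are at most $n^{-1/2}\log n$.
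- **(P2)** For $v\in\{a,b,g,\xi,p\}$ we have $\|v\|\le C$, and $\|\mathbf 1_Av\|^2\le C\alpha\log(1/\alpha)$ whenever $|A|\le\alpha n$ and $\alpha\le1/2$. For $v\in\{b,\xi\}$ and $s\ge n^{-1/2}$, at most $Csn$ indices have $|v_i|\le s$.
- **(P3)** For $\alpha\le1/2$, every submatrix of $W$ with at most $\alpha n$ rows and columns has operator norm at most $C\sqrt{\alpha\log(1/\alpha)}$. For a small absolute constant $\alpha_0$, every $\alpha_0$-sparse $v$ satisfies $\|MW^\top v\|\ge\|v\|/2$.

For the matrix bounds, recall that the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ [18, Cor. 5.35]. A union bound over supports gives (P3). The rest of (P1) follows from Chebyshev's inequality.

For (P2), equation (A.1) shows that $p$ is a linear combination of $h$ and a standard Gaussian vector, with bounded coefficients. Hence each of the five vectors satisfies $\frac1n\sum_ie^{v_i^2/C}\le2$, and Jensen's inequality on $A$ gives the first claim. The second follows from Chernoff bounds at dyadic values of $s$.

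### B.2 Counting gates uniformly

The features depend on $W$. We will see that, to leading order, they are determined by a few rows of $W$ and two sparse vectors, which allows a union bound.

For $t\ge1$ and $r=\rho_t$, let $\mathcal N_t$ be an $r^2$-net of the set of $r^{1.9}$-sparse vectors of norm at most one. We may take $\log|\mathcal N_t|\le Cr^{1.9}\log(1/r)\,n$. Define
$$\mathcal H_t=\{\sigma(b+u+MW^\top v):u,v\in\mathcal N_t\},\qquad\mathcal H_0=\{\sigma(b+x\varepsilon g):x=0,\pm1\}.$$

**Lemma B.1.** *With probability tending to one, the following holds for all $t\ge0$ with $r=\rho_t\le\rho_*$.*

*(a) For $k\in\mathcal H_t$, at most $rn$ entries of $W(k-h)$ exceed $\|k-h\|\log(1/r)$ in modulus.*

*(b) Let $k_\pm\in\mathcal H_t$ have norms in $[1/2,2]$ and make an angle $\theta\in[r^{1.1},1]$. Then at least $\theta n/100$ indices satisfy*
$$|a_i|\ge1/2,\qquad(Wk_+)_i\ge\theta/10,\qquad(Wk_-)_i\le-\theta/10.$$

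*(c) For the same $k_\pm$, at least $n/500$ entries of $\sigma(Wk_+)-\sigma(Wk_-)$ have modulus at least $\theta/3$.*

*Proof.* Fix the net points. Condition on $a,b,g$ and on the rows of $W$ indexed by the supports of the vectors $v$. There are at most $2r^{1.9}n$ such rows. The vectors $k,k_\pm$ are now fixed, and the remaining rows are independent. For each remaining row:

- The event in (a) has probability at most $2e^{-\log^2(1/r)/2}\le r/10$.
- The pair $(Z_+,Z_-)=((Wk_+)_i,(Wk_-)_i)$ is a linear image of a planar standard Gaussian, and $\{Z_+>0>Z_-\}$ is a wedge of opening $\theta$. On the middle half of the wedge, outside the unit disc, $\pm Z_\pm\ge\frac12\sin(\theta/4)\ge\theta/10$. This region has probability $e^{-1/2}\theta/(4\pi)\ge\theta/25$.
- We have $Z_+\ge1$ with probability at least $0.02$. Given $Z_+$, the variable $Z_-$ is Gaussian with standard deviation $\|k_-\|\sin\theta\ge\theta/3$. So $|Z_+-Z_-|\ge\theta/3$ with conditional probability at least $0.3$, and the event in (c) has probability at least $0.006$.

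At least $n/2$ remaining rows have $|a_i|\ge1/2$. By Chernoff's bound, each claim fails with probability at most $\exp(-r^{1.1}n/C)$. This beats the $|\mathcal N_t|^4$ choices of net points. Finally, $r\ge n^{-1/2}$ and there are $O(\log\log n)$ values of $t$. ∎

### B.3 The induction

Let $A_t$ and $B_t$ be the sets of first- and second-layer neurons whose gate at time $t$ differs, for some input, from $\sigma'(b)$ and $\sigma'(\xi)$ respectively. Let
$$\Theta_t=\|w_t\|+\|b_t-b\|+\|a_t-a\|+\|W_t-W\|_{\rm op},\qquad c_0=\big(\min(\eta,1)/1400\big)^2.$$
We work on the events above. With $r=\rho_t\le\rho_*$ and $\lambda=\log(1/r)$, we prove:

- **(H1)** $\Theta_t\le r\lambda^3$;
- **(H2)** $|A_t|,|B_t|\le r\lambda^4n$;
- **(H3)** at least $c_0rn$ indices satisfy $|a_i|\ge1/2$, $z_t(1)_i\ge c_0r$ and $z_t(-1)_i\le-c_0r$.

Assume these at time $t-1$, where $\rho_{t-1}=r^2$. We write $\mathcal E$ for any scalar, vector or matrix of norm at most $r^2\lambda^C$.

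**Step 1: the update.** Let $(\omega_{-1},\omega_0,\omega_1)=(1,-2,1)$. By (H1) and (P1),
$$h_{t-1}(x)=h+\mathcal E,\qquad z_{t-1}(x)=\xi+\mathcal E,\qquad\chi_{t-1}(x)=\eta\omega_x+\mathcal E.$$
Define the gate changes
$$\mu_x=\sigma'(b_{t-1}+xw_{t-1})-\sigma'(b),\qquad\nu_x=\sigma'(z_{t-1}(x))-\sigma'(\xi).$$
They are $16r^2\lambda^4$-sparse by (H2). So (P2) gives $\|\mu_xp\|,\|\nu_xa\|\le Cr\lambda^{5/2}$, and (P3) gives $\mu_xW^\top(\nu_xa)=\mathcal E$. The backward vectors of the two layers are therefore
$$\delta^L_{t-1}(x)=a\sigma'(\xi)+\nu_xa+\mathcal E,\qquad\delta^1_{t-1}(x)=Mp+\mu_xp+MW^\top(\nu_xa)+\mathcal E.$$
Since $\sum_x\omega_x=\sum_xx\omega_x=0$, the terms that do not depend on $x$ cancel in the updates. Set
$$(u_x,v_x)=\eta\sum_{x'}\omega_{x'}(1+xx')\,(\mu_{x'}p,\ \nu_{x'}a),\qquad d_x=u_x+MW^\top v_x.$$
Then
$$b_t+xw_t=b+d_x+\mathcal E,\qquad W_t=W+\tfrac1nv_0h^\top+\mathcal E,\qquad a_t=a+\mathcal E.\tag{B.1}$$
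Also $v_1-v_{-1}=2\eta(\nu_1-\nu_{-1})a$, which has norm at least $\eta\sqrt{c_0}\,r$ by (H3).

Round $u_x$ and $v_x$ to points of $\mathcal N_t$. This preserves (B.1), and changes $\|v_1-v_{-1}\|$ by at most $2r^2$. The vectors $u_x,v_x,d_x$ have norm at most $K=Cr\lambda^{5/2}$, which proves (H1). With $k_x=\sigma(b+d_x)\in\mathcal H_t$, we obtain
$$z_t(x)=Wk_x+\langle h,k_x\rangle v_0+\mathcal E.\tag{B.2}$$

**Step 2: few gates change.** Put $\alpha=r^{1.9}$. By (P3), the restriction of $W^\top v_x$ to any $\lceil\alpha n\rceil$ coordinates has squared norm at most $C\alpha\lambda K^2$. Hence fewer than $\lceil\alpha n\rceil$ of its entries exceed $K\lambda$ in modulus. By Chebyshev's inequality, at most $\alpha n$ entries of a vector $\mathcal E$ do so.

It follows that $|d_x|$ and $|b_t+xw_t-b|$ are at most $2K\lambda$ outside $C\alpha n$ indices. Similarly, Lemma B.1(a) and (B.2) give $|z_t(x)-\xi|\le2K\lambda$ outside $Crn$ indices.

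Away from these exceptional indices, a gate can change only where $|b_j|$, respectively $|\xi_i|$, is at most $2K\lambda$. By (P2),
$$|A_t|,|B_t|\le Cr\lambda^{7/2}n\le r\lambda^4n,$$
which is (H2).

**Step 3: the features form an angle.** Let $A$ consist of the supports of $u_{\pm1}$ and the indices where $|d_1|\ge|b|$ or $|d_{-1}|\ge|b|$. By Step 2, $|A|=o(1)n$. Outside $A$ we have $k_1-k_{-1}=MW^\top v$, where $v=v_1-v_{-1}$. By (P2) and (P3),
$$\mathbf 1_{A^c}(k_1-k_{-1})=MW^\top v+o(1)\|v\|,\qquad\mathbf 1_{A^c}k_1=h+o(1),$$
$$\|MW^\top v\|\ge\|v\|/2,\qquad\langle h,MW^\top v\rangle=\langle\xi,v\rangle=o(1)\|v\|.$$
Already on the coordinates in $A^c$, the distance from $k_{-1}$ to the line through $k_1$ is thus at least $\|v\|/3$. Both vectors equal $h+o(1)$, so their angle satisfies
$$1\ge\theta\ge\|v\|/6\ge\eta\sqrt{c_0}\,r/7\ge200c_0r.$$

**Step 4: many gates disagree.** Apply Lemma B.1(b) to $k_{\pm1}$. Discard the support of $v_0$ and the indices where an error in (B.2) exceeds $\theta/20$. By Chebyshev's inequality, this removes $o(1)\theta n$ indices. At least $\theta n/200$ remain, and they satisfy $\pm z_t(\pm1)_i\ge\theta/20$. This proves (H3).

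In the same way, Lemma B.1(c) and (B.2) give $\|\sigma(z_t(1))-\sigma(z_t(-1))\|\ge cr$.

**Base case.** At $t=0$ we have $r=\varepsilon$, and (H1) is immediate. Take $d_x=x\varepsilon g$, with no sparse terms and no errors. With probability tending to one, at most $rn$ entries of $g$ exceed $\lambda$ in modulus, so the argument of Step 2 gives (H2). In Step 3, replace $MW^\top v$ by $2\varepsilon Mg$. Then (P1) and (P2) give $\theta\ge\varepsilon/3\ge200c_0r$. Step 4 is unchanged.

This completes the induction. Part 1 of Theorem 3.2 follows from Step 4 and (H1).

### B.4 The outputs

Assume (O), and let $t\ge1$ and $r=\rho_t$. Put
$$q=\sum_x\omega_x\sigma(z_t(x)),\qquad m=\sum_x\omega_xh_t(x).$$
We have $\|q\|\le Cr\lambda^3$ and $a_t=\mathbf 1+\mathcal E$. Therefore
$$\sum_x\omega_xf_t(x)=\langle\mathbf 1,q\rangle+O(r^3\lambda^C).$$

For real $s,s'$, the quantity $\sigma(s')-\sigma(s)-\sigma'(s)(s'-s)$ equals $|s'|$ if the two gates differ, and $0$ otherwise. Apply this with $s=z_t(0)_i$ and $s'=z_t(\pm1)_i$. For each index in (H3), one of the two values is at least $c_0r$. Hence
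$$\langle\mathbf 1,q\rangle\ge c_0^2r^2+\langle\sigma'(z_t(0)),W_tm\rangle.\tag{B.3}$$

It remains to show that the last term is negligible. Since $b=\mathbf 1$, Chebyshev's inequality improves (H2) to $|A_s|\le C\Theta_s^2n$. For $s=t-1$, this and (P2) give $u_x=\mathcal E$. For $s=t$, it gives $|A_t|\le r^2\lambda^Cn$.

The vector $m$ vanishes outside $A_t$, and on $A_t$ it is bounded entrywise by $2\sum_x|b_t+xw_t-b|$. By (B.1) and (P3), $\|m\|\le r^{1.9}$. Finally, $W^\top\sigma'(\xi)=p$, so
$$|\langle\sigma'(z_t(0)),W_tm\rangle|\le\Big(\|\mathbf 1_{A_t}p\|+3\sqrt{|B_t|/n}+\Theta_t\Big)\|m\|\le r^{2.4}\lambda^C.$$
With (B.3), this gives $\sum_x\omega_xf_t(x)\ge c_0^2r^2/2$, which is part 2 of Theorem 3.2. ∎

## C Non-degenerate initialization

### C.1 The limit is non-degenerate

We show that $V_\perp\ne0$ in every use of (2), and that no preactivation has an atom at zero.

Call a family of variables indexed by $\mathcal X$ *fresh* if, given the Gaussians introduced earlier in its layer, it is Gaussian with invertible covariance. Suppose a family of queries is linearly independent modulo the earlier queries on the same side. Then (1) and (2) show that the resulting family $Z^l_s$ or $P^{l-1}_s$ is fresh.

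We verify this independence by induction, in the order of computation. It suffices to show that no nontrivial linear combination of the new queries is conditionally constant, given a set of Gaussians that determines the earlier queries.

**First layer.** Let $\mathsf u_s\in\mathbb R^d$ be the limit row of $U_s$, so that
$$\mathsf u_s=\mathsf u_{s-1}+\sum_x\bar\chi_{s-1}(x)\,\sigma'(\mathsf u_{s-1}^\top x)\,P^1_{s-1}(x)\,x.$$
We maintain two properties: $\mathbb P(\mathsf u_s^\top y=0)=0$ for every $y\ne0$, and $\mathbb P(\mathsf u_s^\top x>0)>0$ for every $x\in\mathcal X$.

Both hold at $s=0$. Moreover, $\mathsf u_0$ has full support, and the functions $\mathsf u\mapsto\sigma(\mathsf u^\top x)$ have their kinks on distinct hyperplanes. So the $H^1_0(x)$ are linearly independent.

For $s\ge1$, condition on the Gaussians preceding the fresh family $P^1_{s-1}$. Then $\mathsf u_s^\top y$ is either a non-degenerate Gaussian or equal to $\mathsf u_{s-1}^\top y$. This gives the first property.

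Choose $x_*$ with $\bar\chi_{s-1}(x_*)\ne0$. On the event $\mathsf u_{s-1}^\top x_*>0$, which has positive probability, the conditional support of $\mathsf u_s$ contains the line $\mathsf u_{s-1}+\mathbb Rx_*$. Since $x_*^\top x\ne0$, this gives the second property.

Along this line, $\sigma(\mathsf u^\top x)$ has its kink at the parameter $-\mathsf u_{s-1}^\top x/(x_*^\top x)$. These parameters are almost surely distinct, by the first property applied to $y=x/(x_*^\top x)-x'/(x_*^\top x')\ne0$. Hence no nontrivial combination of the $H^1_s(x)$ is conditionally constant.

**Higher layers.** For $l\ge2$, the family $Z^l_s$ is fresh. So it has no atoms, and no nontrivial combination of the $\sigma(Z^l_s(x))$ is conditionally constant.

**Backward pass.** At the top layer, the queries are the gates $\sigma'(Z^L_s(x))$ multiplied by the limit readout. The readout is determined by the Gaussians preceding $Z^L_s$. It is nonzero with positive probability, because it keeps its initial value when all earlier gates are closed. Freshness of $Z^L_s$ then gives the required independence.

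For $2\le l<L$, the queries are $\sigma'(Z^l_s(x))P^l_s(x)$. Here $P^l_s$ is fresh, and all the gates are open with positive probability. This completes the induction.

### C.2 Proof of Theorem 3.3

We now apply (A.1) to the queries of the network itself, and use the resulting vectors $g$ as the samples of the Gaussians in (2). We claim that every vector $v$ of the computation satisfies
$$\max_i|v_i|\prec1,\qquad\max_{i\notin B}|v_i-\bar v_i|\prec n^{-1/2}\quad\text{for some set }B\text{ with }|B|\prec n^{1/2}.\tag{C.1}$$

This holds for the initial vectors and the vectors $g$. The inner product of two vectors satisfying (C.1) is within $\prec n^{-1/2}$ of its limit. Hence the linear combinations in (1) preserve (C.1).

Equation (A.1) expresses each answer as a linear combination of $g$ and of earlier vectors. The coefficients are functions of inner products of vectors already treated. By Section C.1, the limit Gram matrices are invertible and $\mathbb EV_\perp^2>0$, so these functions are smooth near the limit values. The coefficients are thus within $\prec n^{-1/2}$ of those in (2), and queries preserve (C.1).

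The activation $\sigma$ preserves (C.1) because it is Lipschitz. By Lemma A.1, a gate differs from its sampled limit on at most $\prec n^{1/2}$ further neurons, which we add to $B$. So multiplication by a gate also preserves (C.1).

Outputs and kernels are inner products of such vectors, so $\mathrm{Err}_t\prec n^{-1/2}$. ∎
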